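# The Convergence Region of Newton's Method for the Inverse Matrix pth Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\ge2$ be an integer and let $A$ have no eigenvalues on the closed negative real axis. The inverse Newton iteration started at $c^{-1}I$, $c>0$, is known to converge to $A^{-1/p}$ when the eigenvalues of $c^{-p}A$ lie in a certain convex subset of the open right half-plane. We give a necessary and sufficient condition for convergence in exact arithmetic, and we find the exact rate. We then show that the region of convergence contains the explicit set
$$|\arg z|+p\,|\arg(p+1-z)|<\alpha_p:=\Big(\frac{\pi}{2\log2}-\frac{\log 2}{\pi}\Big)\,p\log\Big(1+\frac1p\Big),\qquad z\neq0,\ p+1.$$
The angle $\alpha_p$ increases from about $95^\circ$ at $p=2$ to a limit of about $117^\circ$, and for no $p$ can it be enlarged by 11 percent. The new set contains the known one for $p\ge4$ and has more than twice its area for large $p$. In particular, the choice $c^p=12\|A\|$, in any consistent norm, gives convergence for every nonsingular $A$ with spectrum in the closed right half-plane.

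**Key words.** matrix $p$th root, inverse $p$th root, Newton's method, region of convergence, basin of attraction, conformal modulus

**AMS subject classifications.** 65F60, 15A16, 37F10

## 1. Introduction

Among the iterations for matrix roots, Newton's method for $X^{-p}-A=0$,
$$X_{k+1}=\frac1p\big[(p+1)X_k-X_k^{p+1}A\big],\qquad X_0=\frac1cI,\quad c>0,\tag{1.1}$$
stands out because it needs no matrix inversions. It has a numerically stable coupled form [7], [9], which is used, for example, in large-scale optimization [1]. Its behavior for complex eigenvalues is only partly understood, however, and the region in which it finds the principal root has been mapped out mainly by experiment [7, Fig. 2.2].

In this paper $p\ge2$ is an integer, and $A\in\mathbb C^{n\times n}$ has no eigenvalues on $\mathbb R^-=(-\infty,0]$. Roots and logarithms are principal, $\arg$ takes values in $(-\pi,\pi]$, and norms are consistent.

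We first review what is known. R. A. Smith [15] showed that (1.1) converges to some inverse $p$th root if the eigenvalues of $c^{-p}A$ lie in the disc $|z-1|<1$. Bini, Higham, and Meini [2] obtained convergence to $A^{-1/p}$ for eigenvalues in $(0,p+1)$. Guo and Higham covered both sets with the following result, which identifies the limit.

**Theorem 1.1** ([7, Thm. 2.7]). *The iterates* (1.1) *converge quadratically to $A^{-1/p}$ if the eigenvalues of $c^{-p}A$ lie in*
$$E_p=\operatorname{conv}\big\{\{z:|z-1|\le1\},\,p+1\big\}\setminus\{0,p+1\}.$$

Later work has mostly concerned other iterations, or families of them. Guo [6] proved convergence of Newton's method for $X^p-A=0$ on the disc, and Iannazzo [10] proved convergence of Halley's method on the open right half-plane. Both methods require inversions. Gomilko, Karp, Lin, and Ziętak [5] and Ziętak [16] studied the Padé and dual Padé families, which include (1.1) up to a change of variable. The common region of convergence in those papers corresponds to the disc. Gawlik [4] derived minimax iterations that have (1.1) as one limiting case, and he left the determination of their complex convergence regions as an open problem. We know of no region for (1.1) that improves on $E_p$. Note that $E_p$ contains no point of the imaginary axis, so for an eigenvalue with nonpositive real part Theorem 1.1 does not apply for any $c$.

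Our goal is to describe the whole region of convergence of (1.1), and to extract from it an explicit subset whose corners are nearly as wide as possible. The results involve the constants
$$\mu=\Big(1+\frac1p\Big)^p,\qquad K=\frac{\pi}{2\log2}-\frac{\log2}{\pi}=2.04554\ldots,\qquad \alpha_p=K\log\mu,\qquad \overline\alpha_p=\frac{\pi\log\mu}{2\log2}.\tag{1.2}$$
Both angles increase with $p$, and $\overline\alpha_p/\alpha_p=1.1078\ldots$ for all $p$. Table 1.1 gives some values.

**Table 1.1.** *The angles* (1.2) *in radians, rounded to four decimal places.*

| $p$ | 2 | 3 | 4 | 5 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_p$ | 1.6588 | 1.7654 | 1.8258 | 1.8647 | 1.9274 | 2.0455 |
| $\overline\alpha_p$ | 1.8377 | 1.9558 | 2.0227 | 2.0659 | 2.1353 | 2.2662 |

In Section 2 we characterize the spectra for which $X_k\to A^{-1/p}$, count the components of the region, and determine the rate of convergence. In Section 3 we prove that the largest half-angle of a sector of convergence at the origin lies between $\alpha_p$ and $\overline\alpha_p$, and so always exceeds $\pi/2$. Section 4 establishes convergence for eigenvalues of $c^{-p}A$ in
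$$F_p=\{\,z\ne0,\ p+1:\ |\arg z|+p\,|\arg(p+1-z)|<\alpha_p\,\}.\tag{1.3}$$
The choice of $c$ is treated in Section 5, and concluding remarks are given in Section 6.

The tools are classical: the coordinates of Böttcher and Koenigs [12] and Grötzsch's modulus theorem [11]. The idea of measuring a basin near a repelling fixed point by the modulus of a quotient annulus comes from the Pommerenke–Levin–Yoccoz inequality [8], [13], [14], and our upper bound $\overline\alpha_p$ is an instance of that argument. Derfel, Grabner, and Vogl [3, Sec. 2.4] combine the two coordinates as we do in Lemma 3.2, under the hypothesis that the basin contains a sector. Here the task is to prove that it contains a wide one.

## 2. The exact region of convergence

Replacing $A$ by $c^{-p}A$ and $X_k$ by $cX_k$ reduces (1.1) to the case $c=1$. Then $X_k=x_k(A)$ for scalar polynomials $x_k(\lambda)$. With $z_k=x_k^p\lambda$ we have
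$$x_{k+1}=x_kh(z_k),\quad x_0=1,\qquad z_{k+1}=\phi(z_k),\quad z_0=\lambda,\tag{2.1}$$
where
$$h(z)=\frac{p+1-z}{p},\qquad \phi(z)=zh(z)^p,\qquad \phi'(z)=\frac{p+1}{p}(1-z)h(z)^{p-1}.$$
The critical points of $\phi$ are $1$, which is fixed, and $p+1$, which is mapped to the fixed point $0$. Also $\phi'(0)=\mu$. We write $\phi^k$ for the $k$th iterate, $D$ for the open unit disc, and $\mathbb H$ for the open upper half-plane.

Let
$$\mathcal B=\{z:\phi^k(z)\to1\},$$
and let $U$ be the component of $\mathcal B$ containing $1$. The set $\mathcal B$ is open, bounded, and symmetric about the real axis. It satisfies $\phi^{-1}(\mathcal B)=\mathcal B$, and the convergence on it is locally uniform. Since $\phi(\mathbb R^-)\subset\mathbb R^-$, the set $\mathcal B$ contains neither $p+1$ nor any point of $\mathbb R^-$. Clearly $\phi(U)\subset U$, and Theorem 1.1 gives $E_p\subset U$.

Since $1$ is the only critical point in $U$, Böttcher's theorem in the form [12, Thms. 9.1, 9.3] gives the following result.

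**Lemma 2.1.** *There is a unique conformal map $\beta$ of $U$ onto $D$ such that $\beta(1)=0$ and $\beta(\phi(z))=\beta(z)^2$.*

By uniqueness $\beta(\bar z)=\overline{\beta(z)}$, and comparing Taylor coefficients gives $\beta'(1)=-(p+1)/(2p)<0$. Hence $U\cap\mathbb R=\beta^{-1}((-1,1))$ is an interval, and so
$$U\cap\mathbb R=(0,p+1).\tag{2.2}$$
Moreover, $\beta$ maps $(0,1)$ onto $(0,1)$, maps $[1,p+1)$ onto $(-1,0]$, and maps $U\cap\mathbb H$ onto the lower half of $D$.

To keep track of the branch of the root we use
$$\Theta(z)=\arg z+p\arg h(z),\qquad z\neq0,\ p+1,$$
which is one of the arguments of $\phi(z)$. For $z\in\mathbb H$ let
$$\theta=\arg z,\qquad\psi=-\arg(p+1-z),\qquad\sigma=p\psi,$$
so that $\Theta=\theta-\sigma$. The numbers $\theta$ and $\psi$ are the base angles of the triangle with vertices $0$, $p+1$, $z$. They are smooth coordinates on $\mathbb H$, with range $\theta,\psi>0$, $\theta+\psi<\pi$, and
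$$|z|=\frac{(p+1)\sin\psi}{\sin(\theta+\psi)},\qquad |p+1-z|=\frac{(p+1)\sin\theta}{\sin(\theta+\psi)}.\tag{2.3}$$

**Lemma 2.2.** *For $-p\pi<t<\pi$ the set $\Gamma_t=\{z\in\mathbb H:\Theta(z)=t\}$ is an arc along which $|\phi|$ increases strictly with $\psi$. The range of $|\phi|$ on $\Gamma_t$ is $(0,\infty)$ if $t\ne0$ and $(1,\infty)$ if $t=0$. In particular, $L=\log|\phi|+i\Theta$ is univalent on $\mathbb H$.*

*Proof.* In the coordinates $(\theta,\psi)$ the set $\Gamma_t$ is an open line segment. Along it the argument of $\phi$ is constant and $\phi'\neq0$, so $|\phi|$ is strictly monotonic. By (2.3), $z\to\infty$ at the end where $\theta+\psi\to\pi$. At the other end $z$ tends to $0$, $1$, or $p+1$, according as $t>0$, $t=0$, or $t<0$. □

If $\phi(z)\notin\mathbb R^-$, let $d(z)$ be the integer nearest to $\Theta(z)/(2\pi)$. Then $\Theta(z)=\arg\phi(z)+2\pi d(z)$, and so
$$z^{1/p}h(z)=\omega^{d(z)}\phi(z)^{1/p},\qquad\omega=e^{2\pi i/p}.\tag{2.4}$$
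By (2.2), $\Theta$ is continuous on $U$. It is never an odd multiple of $\pi$ there, and $\Theta(1)=0$, so $d=0$ on $U$. Every orbit in $\mathcal B$ eventually enters $U$, so we may define
$$\nu(\lambda)=\sum_{k\ge0}d(\phi^k(\lambda))\quad(\lambda\in\mathcal B),\qquad\Omega_p=\{\lambda\in\mathcal B:\nu(\lambda)\equiv0\ (\mathrm{mod}\ p)\}.\tag{2.5}$$
The sum can be stopped as soon as $|\phi^k(\lambda)-1|<1$. The *depth* of a component $W$ of $\mathcal B$ is the least $m\geq 0$ for which $\phi^m(W)\subset U$.

**Lemma 2.3.** *Let $\lambda\notin\mathbb R^-$. The sequence $x_k(\lambda)$ converges to an inverse $p$th root of $\lambda$ if and only if $\lambda\in\mathcal B$, and the limit is then $\omega^{\nu(\lambda)}\lambda^{-1/p}$. The set $\Omega_p$ is a union of components of $\mathcal B$. It contains $U$, and of the $(p-1)(p+1)^{m-1}$ components of depth $m\ge1$ it contains exactly*
$$\frac{p-1}{p}\big((p+1)^{m-1}-1\big).$$

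*Proof.* If $x_k$ tends to an inverse $p$th root then $z_k\to1$, so $\lambda\in\mathcal B$. Conversely, for $\lambda\in\mathcal B$, (2.1) and (2.4) give
$$x_k(\lambda)=\omega^{d(z_0)+\cdots+d(z_{k-1})}\,\lambda^{-1/p}z_k^{1/p},\tag{2.6}$$
which yields the limit. On a compact subset of $\mathcal B$ we have $z_k\in U$ for all large $k$, and then $\omega^{\nu(\lambda)}=x_k\lambda^{1/p}z_k^{-1/p}$. Hence $\omega^\nu$ is continuous, and therefore constant on each component.

The polynomial $\phi$ maps each component of $\mathcal B$ properly onto a component. Components other than $U$ contain no critical point, and $U$ is simply connected. By induction, $\phi^m$ maps each component of depth $m$ conformally onto $U$. By Lemma 2.1 the only solution of $\phi(z)=1$ in $U$ is $1$. Thus the components of depth $m\ge1$ correspond one-to-one with the points $\zeta$ such that $\phi^m(\zeta)=1$ and $\phi^{m-1}(\zeta)\ne1$.

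To count these points, fix $w\notin\mathbb R^-$. The interval $(-p\pi,p\pi]$ contains $t=\arg w+2\pi j$ for $p$ consecutive integers $j$, one of which is $0$. We use Lemma 2.2, its mirror image in the lower half-plane, and the graph of $\phi$ on $(0,\infty)$. They show that $\phi(z)=w$ has a solution with $\Theta(z)=t$ for each such $j\ne0$, and two solutions, counted with multiplicity, for $j=0$. These account for all $p+1$ solutions. They are distinct unless $w=1$, in which case the two with $j=0$ both equal $1$.

Consequently the number of components of depth $m$ in $\Omega_p$ is the sum of the coefficients of $1,s^p,s^{2p},\dots$ in
$$(s+\cdots+s^{p-1})(2+s+\cdots+s^{p-1})^{m-1}.$$
This polynomial equals $(p-1)(p+1)^{m-1}$ at $s=1$, and $-1$ at the other $p$th roots of unity. Averaging over the roots of unity gives the result. □

For $\lambda\in\mathcal B$ define $b(\lambda)=|\beta(\phi^m(\lambda))|^{1/2^m}$, where $m$ is any integer with $\phi^m(\lambda)\in U$. This function does not depend on $m$, is continuous, and is less than $1$. We can now treat the matrix case.

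**Theorem 2.4.** *Let $p\ge2$ and $c>0$, and let $A$ have eigenvalues $\lambda_1,\dots,\lambda_n\notin\mathbb R^-$. The iterates* (1.1) *converge to $A^{-1/p}$ if and only if $c^{-p}\lambda_i\in\Omega_p$ for all $i$. In that case the convergence is quadratic, and*
$$\lim_{k\to\infty}\|X_k-A^{-1/p}\|^{1/2^k}=\max_i\,b(c^{-p}\lambda_i)<1.\tag{2.7}$$

*Proof.* Take $c=1$. Necessity follows from Lemma 2.3 on applying $X_k$ to the eigenvectors of $A$.

For sufficiency, note that $|z^{1/p}-1|/|\beta(z)|$ has a positive limit as $z\to1$. By (2.6), on any compact subset of $\Omega_p$ there are positive constants $C_1$, $C_2$ such that, for all large $k$,
$$C_1b(\lambda)^{2^k}\le|x_k(\lambda)-\lambda^{-1/p}|\le C_2b(\lambda)^{2^k}.$$
Insert the upper bound in
$$X_k-A^{-1/p}=\frac1{2\pi i}\oint\big(x_k(\lambda)-\lambda^{-1/p}\big)(\lambda I-A)^{-1}\,d\lambda,$$
where the contour consists of arbitrarily small circles about the eigenvalues. This proves convergence, and shows that the upper limit of the sequence in (2.7) is at most $\max_ib(\lambda_i)$. The lower limit is at least this number because the norm dominates the spectral radius.

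Finally, all the iterates commute with $A^{-1/p}$, and the expansion of the right-hand side of (1.1) in powers of $X_k-A^{-1/p}$ has no linear term. So the convergence is quadratic. □

Thus the region of convergence has infinitely many components. The set $E_p$ lies in one of them, namely $U$, and the rest of the paper is about the size of $U$.

## 3. The largest sector of convergence

Near the origin $\phi$ is conjugate to multiplication by $\mu$. We begin by constructing the conjugating map on the slit plane $\Delta=\mathbb C\setminus[1,\infty)$.

By Lemma 2.2, $\phi$ maps
$$V=\{z\in\mathbb H:\Theta(z)>0\}$$
conformally onto $\mathbb H$. Let $g$ be the inverse map. The polynomial $\phi$ also maps $(-\infty,1)$ onto itself, with positive derivative. Points of $\mathbb H$ close to this interval satisfy $|\Theta|<\pi$ and $\phi\in\mathbb H$, so they lie in $V$. Hence $g$ extends by reflection to a univalent map $g:\Delta\to\Delta$ with $\phi(g(z))=z$, $g(0)=0$, and $g'(0)=1/\mu<1$.

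Schwarz's lemma shows that $g^k\to0$ locally uniformly. By Koenigs's theorem [12, Thm. 8.2] the limit
$$\kappa(z)=\lim_{k\to\infty}\mu^kg^k(z)$$
exists locally uniformly on $\Delta$. It is univalent, is real on $(-\infty,1)$, and satisfies $\kappa(g(z))=\kappa(z)/\mu$. Comparing coefficients in $\kappa(\phi(z))=\mu\kappa(z)$ gives
$$\kappa(z)=z+az^2+O(z^3),\qquad a=\frac{p}{(p+1)(\mu-1)}.\tag{3.1}$$

**Lemma 3.1.** *For $z\in\mathbb H$ we have $\kappa(z)\in\mathbb H$ and*
$$\theta<\arg\kappa(z)\le\theta+\frac{a|z|}{\sin\theta}.$$

*Proof.* Since $g(\mathbb H)\subset\mathbb H$ and $\kappa$ is an open map, $\kappa(\mathbb H)\subset\mathbb H$. On $V$ we have $\arg\phi=\theta-\sigma<\theta$, so $\arg g^k(z)$ increases strictly with $k$. Therefore $\delta(z)=\arg\kappa(z)-\arg z$ is a positive harmonic function on $\mathbb H$. Harnack's inequality gives, for $\epsilon>0$,
$$\delta(z)\le\delta(i\epsilon)\,\frac{(|z+i\epsilon|+|z-i\epsilon|)^2}{4\epsilon\operatorname{Im}z}.$$
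By (3.1), $\delta(i\epsilon)/\epsilon\to a$ as $\epsilon\to0$. Hence $\delta(z)\le a|z|^2/\operatorname{Im}z$. □

Next we describe $U$ in the coordinate $\kappa$. Let $P$ denote the open right half-plane.

**Lemma 3.2.** *There is a univalent function $G$ on $P$ with $G(2w)=\mu G(w)$ and $G(\bar w)=\overline{G(w)}$ that maps $(0,\infty)$ into $(0,\infty)$ and $P\cap\mathbb H$ into $\mathbb H$. With $\Sigma=G(P)$, a point $z\in\Delta$ lies in $U$ if and only if $\kappa(z)\in\Sigma$, and then $\beta(z)=\exp(-G^{-1}(\kappa(z)))$.*

*Proof.* Let $S=\{w\in P:|\operatorname{Im}w|<\pi\}$ and $T(w)=\beta^{-1}(e^{-w})$. By the remarks after Lemma 2.1, $T$ maps $S$ conformally onto $U\cap\Delta$. It sends $(0,\infty)$ to $(0,1)$ and the upper half of $S$ into $\mathbb H$. Since $\phi(T(w/2))=T(w)$, we have $T(w/2)=g(T(w))$ for $w>0$, and hence throughout $S$.

Thus $G=\kappa\circ T$ satisfies $G(w/2)=G(w)/\mu$ on $S$. It extends to $P$ by the formula $G(w)=\mu^kG(2^{-k}w)$, with $k$ large. Any two points of $P$ can be scaled into $S$ together, so the extension is univalent, and it inherits the stated mapping properties.

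If $z\in U\cap\Delta$ then $z=T(w)$ with $w\in S$, so $\kappa(z)=G(w)$ and $\beta(z)=e^{-w}$. Conversely, suppose $\kappa(z)=G(w)$, and choose $k$ with $2^{-k}w\in S$. Then
$$\kappa(g^k(z))=G(2^{-k}w)=\kappa(T(2^{-k}w)).$$
Hence $g^k(z)=T(2^{-k}w)\in U$, and $z=\phi^k(g^k(z))\in U$. □

We need two standard facts about ring domains. The first follows from Grötzsch's modulus theorem and the fact that the Grötzsch ring $\{|v|>1\}\setminus[\rho,\infty)$ has modulus less than $\log4\rho$. The second is the monotonicity of the modulus. See [11, Chap. I, §6, and Chap. II, §§1–2].

**Lemma 3.3.** *Let $\mathcal R\subset\mathbb C$ be a conformal image of the annulus $1<|t|<R$, and suppose that the bounded component of its complement is $\overline D$. Then $\mathcal R$ contains every $v$ with $1<|v|\le R/4$. If $\mathcal R$ contains the annulus $1<|v|<\rho$ then $\rho\le R$.*

Let $\gamma_p$ be the largest $\vartheta\in[0,\pi]$ for which $\Sigma$ contains the sector $\{\zeta\ne0:|\arg\zeta|<\vartheta\}$.

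**Lemma 3.4.** *We have $\alpha_p\le\gamma_p\le\overline\alpha_p$.*

*Proof.* For $w\in P$ and $\zeta\notin\mathbb R^-$ put
$$t(w)=\exp\Big(-\frac{2\pi i\log w}{\log2}\Big),\qquad v(\zeta)=\exp\Big(-\frac{2\pi i\log\zeta}{\log\mu}\Big).$$
Then $t(w)=t(w')$ precisely when $w'/w$ is an integer power of $2$, and $v(\zeta)=v(\zeta')$ precisely when $\zeta'/\zeta$ is an integer power of $\mu$. Moreover,
$$\log|t(w)|=\frac{2\pi\arg w}{\log 2},\qquad\log|v(\zeta)|=\frac{2\pi\arg\zeta}{\log\mu}.\tag{3.2}$$
By Lemma 3.2, the relation $\Phi(t(w))=v(G(w))$ defines a univalent function $\Phi$ on the annulus $R^{-1}<|t|<R$, where
$$R=e^{\pi^2/\log2}.$$
The numbers $|\Phi(t)|-1$ and $|t|-1$ have the same sign. In particular, $\Phi$ maps the unit circle injectively into itself, and hence onto itself. So the image of $\Phi$ contains a neighborhood of the unit circle, and $\mathcal R=\Phi(\{1<|t|<R\})$ satisfies the hypothesis of Lemma 3.3.

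Since $\mu\Sigma=\Sigma$, a point $\zeta\in\mathbb H$ lies in $\Sigma$ if and only if $v(\zeta)\in\mathcal R$. Also $\Sigma$ is symmetric and contains $(0,\infty)$. Lemma 3.3 and (3.2) now give
$$\frac{\log\mu}{2\pi}\log\frac R4\le\gamma_p\le\frac{\log\mu}{2\pi}\log R,$$
and these bounds are $\alpha_p$ and $\overline\alpha_p$. □

It remains to return to the variable $z$. Define the truncated sectors
$$S_0(\vartheta,\epsilon)=\{z:0<|z|<\epsilon,\ |\arg z|\le\vartheta\},\qquad S_1(\vartheta,\epsilon)=\{z:p+1-z\in S_0(\vartheta/p,\epsilon)\}.$$

**Theorem 3.5.** *Let $p\ge2$. The angle $\gamma_p$ satisfies $\pi/2<\alpha_p\le\gamma_p\le\overline\alpha_p$ and has the following properties.*

(a) *If $0<\vartheta<\gamma_p$ then $S_0(\vartheta,\epsilon)$ and $S_1(\vartheta,\epsilon)$ lie in $U$ for all small $\epsilon>0$.*

(b) *If $\gamma_p<\vartheta\le\pi$ then, for every $\epsilon>0$, each of these two sets contains points $\lambda$ for which $x_k(\lambda)$ converges to no inverse $p$th root of $\lambda$.*

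*Proof.* The inequalities follow from Lemma 3.4 and $\alpha_p\ge\alpha_2>1.65$. For small $\epsilon$ both sets are connected and meet $(0,p+1)$, so each lies in $U$ if and only if it lies in $\mathcal B$.

Since $\kappa(z)/z\to1$ as $z\to0$, Lemma 3.2 gives (a) for $S_0$. Conversely, suppose that $S_0(\vartheta,\epsilon)\subset U$, and let $\zeta\ne0$ with $|\arg\zeta|<\vartheta$. For large $k$ we have $\kappa^{-1}(\mu^{-k}\zeta)\in S_0(\vartheta,\epsilon)$. Hence $\mu^{-k}\zeta\in\Sigma$, and so $\zeta\in\Sigma$. Therefore $\vartheta\le\gamma_p$, which gives (b) for $S_0$.

Near $p+1$ we have $\phi=\chi^p$, where $\chi(z)=z^{1/p}h(z)$ has a simple zero at $p+1$ with $\chi'(p+1)<0$. Let $0<\vartheta'<\vartheta<\vartheta''$. For small $\epsilon$, the set $\phi(S_1(\vartheta,\epsilon))$ then contains a truncated sector $S_0(\vartheta',\epsilon')$, and it is contained in one of the form $S_0(\vartheta'',\epsilon'')$ with $\epsilon''\to0$ as $\epsilon\to0$. Since $\phi^{-1}(\mathcal B)=\mathcal B$, the statements for $S_1$ follow from those for $S_0$. □

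For comparison, the half-angles of $E_p$ at $0$ and $p+1$ are $\pi/2$ and $\arcsin(1/p)$. The optimal values are $\gamma_p$ and $\gamma_p/p$.

## 4. An explicit region of convergence

We now prove that the set $F_p$ in (1.3), whose half-angles are $\alpha_p$ and $\alpha_p/p$, lies in $U$. We abbreviate $\alpha_p$ to $\alpha$. The real points of $F_p$ form the interval $(0,p+1)$, and $F_p\cap\mathbb H$ is given by $\theta+\sigma<\alpha$. We treat first one arc of the boundary, then the part of $F_p$ where $\sigma\le\theta$, and finally the remainder.

**Lemma 4.1.** *The arc $C=\{z\in\mathbb H:\theta+\sigma=\alpha,\ \sigma\le\theta\}$ lies in $U$.*

*Proof.* On $C$ we have $\alpha/2\le\theta<\alpha$ and $\psi=(\alpha-\theta)/p$. By Lemma 3.1, (2.3), and (3.1),
$$\arg\kappa(z)\le\theta+\frac{p\sin\psi}{Q(\theta)},\qquad Q(\theta)=(\mu-1)\sin\theta\,\sin\Big(\theta+\frac{\alpha-\theta}{p}\Big).$$
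If $Q(\theta)\ge1$ then $0<\arg\kappa(z)<\theta+\sigma=\alpha$, and $z\in U$ by Lemmas 3.2 and 3.4. Since $\log Q$ is concave on $[\alpha/2,\alpha]$, the inequality $Q\ge1$ holds on a subinterval as soon as it holds at both ends.

At the right end, $Q(\alpha)=(\mu-1)\sin^2\alpha$. This exceeds $1.2$ for $p=2$. For $p\ge3$ we have $\mu-1>1.37$ and $\pi/2<\alpha<K$, so
$$Q(\alpha)>1.37\sin^2K>1.37\times0.79>1.$$

At the left end,
$$Q(\alpha/2)=(\mu-1)\sin\frac\alpha2\,\sin\Big(\frac K2(p+1)\log\Big(1+\frac1p\Big)\Big).$$
The last angle decreases with $p$ and lies in $(K/2,\pi/2)$. For $p\ge5$ it follows that
$$Q(\alpha/2)\ge(1.2^5-1)\sin\frac{\alpha_5}2\,\sin\frac K2>1.488\times0.802\times0.853>1.$$
For $p=4$, direct evaluation gives $Q(\alpha/2)>1.441\times0.791\times0.909>1$. This proves the lemma for $p\ge4$.

For $p=2$ and $p=3$ we have $Q(1)>1.02$ and $Q(1)>1.09$, respectively, which settles the range $1\le\theta<\alpha$. We show that the points of $C$ with $\alpha/2\le\theta\le1$ lie in the disc $|z-1|<1$, which is contained in $U$. By (2.3), the condition $|z|<2\cos\theta$ is equivalent to
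$$f(\theta):=\sin(2\theta+\psi)-p\sin\psi>0,\qquad\psi=(\alpha-\theta)/p.$$
In this range $2<2\theta+\psi<2.33$, so $\sin(2\theta+\psi)>0.7$ and
$$f''(\theta)=-(2-1/p)^2\sin(2\theta+\psi)+p^{-1}\sin\psi<0.$$
It therefore suffices to check the endpoints. To three decimal places, $f(\alpha/2)=0.070$ and $f(1)=0.079$ for $p=2$, while $f(\alpha/2)=0.013$ and $f(1)=0.018$ for $p=3$. □

**Lemma 4.2.** *If $z\in\mathbb H$ satisfies $\sigma\le\theta$ and $\theta+\sigma<\alpha$ then $z\in\mathcal B$.*

*Proof.* Let $W$ be the domain in $\mathbb H$ defined by $\sigma<\theta$ and $\theta+\sigma<\alpha$. By (2.3) it is bounded. Its boundary consists of $[0,1]$, the arc $C$, and the subarc $C'$ of $\Gamma_0$ that joins $1$ to the endpoint $z_*$ of $C$ at which $\theta=\sigma$.

By Lemma 4.1, $z_*\in U$. The number $\phi(z_*)\in U$ is real, so it is less than $p+1$ by (2.2). Lemma 2.2 now gives $\phi(C')\subset[1,p+1)$, and hence $C'\subset\mathcal B$.

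Thus $\partial W$ lies in the compact set $\overline{\mathcal B}$, which $\phi$ maps into itself. By the maximum principle the polynomials $\phi^k$ are uniformly bounded on $W$. They tend to $1$ on the nonempty open set $W\cap\mathcal B$, and so on all of $W$ by Vitali's theorem. The points in the statement lie in $W\cup C'$. □

To pass to the other part of $F_p$, let
$$V'=\{z\in\mathbb H:-\pi<\Theta(z)<0\}.$$
For $z\in V'$ the point $\overline{\phi(z)}$ lies in $\mathbb H$. Define $z'=g\big(\overline{\phi(z)}\big)\in V$, and let $\theta'$, $\sigma'$ be the angles of $z'$.

**Lemma 4.3.** *For $z\in V'$ we have $\theta'+\sigma'\le\theta+\sigma$.*

*Proof.* By construction $L(z')=\overline{L(z)}$, and in particular $\theta'-\sigma'=\sigma-\theta$. It is therefore enough to show that $\sigma'\le\theta$.

The map $z\mapsto z'$ is antiholomorphic, so $\sigma'-\theta$ is a bounded harmonic function of $z$ on $V'$. Let $z$ tend to a finite boundary point $z_0$ of $V'$. Then $\phi(z_0)$ is real.

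If $\phi(z_0)<1$ then $z'$ tends to a point of $(-\infty,1)$. So $\sigma'\to0$ and $\limsup(\sigma'-\theta)\le0$.

If $\phi(z_0)>1$ then $z_0\in\Gamma_0$ and $L(z_0)$ is real. Since $L$ is univalent on $\mathbb H$, we have $z'\to z_0$. Hence $\sigma'-\theta\to\sigma(z_0)-\theta(z_0)=0$.

The remaining boundary points, namely $\infty$ and those with $\phi(z_0)=1$, are finite in number. The maximum principle for bounded harmonic functions therefore gives $\sigma'\le\theta$. □

These lemmas yield the explicit extension of Theorem 1.1.

**Theorem 4.4.** *Let $p\ge2$ and $c>0$. If all the eigenvalues of $c^{-p}A$ lie in $E_p\cup F_p$, where*
$$F_p=\{\,z\ne0,\ p+1:\ |\arg z|+p\,|\arg(p+1-z)|<\alpha_p\,\},$$
*then the iterates* (1.1) *converge quadratically to $A^{-1/p}$. The statement is false if $\alpha_p$ is replaced by any number in $(\overline\alpha_p,\pi]$, where $\overline\alpha_p<1.108\,\alpha_p$.*

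*Proof.* Let $z\in F_p\cap\mathbb H$. If $\sigma\le\theta$ then $z\in\mathcal B$ by Lemma 4.2. Otherwise $0<\sigma-\theta<\alpha<\pi$, so $z\in V'$. Lemmas 4.3 and 4.2 give $z'\in\mathcal B$. Thus $\phi(z)=\overline{\phi(z')}\in\mathcal B$, and again $z\in\mathcal B$.

By symmetry and (2.2), $F_p\subset\mathcal B$. Since $F_p$ is connected and contains $1$, we have $F_p\subset U\subset\Omega_p$. Theorem 2.4 now applies.

If $\alpha_p$ is replaced by a number exceeding $\overline\alpha_p$, the enlarged set contains $S_0(\vartheta,\epsilon)$ for some $\vartheta>\gamma_p$ and $\epsilon>0$. The last assertion therefore follows from Theorem 3.5(b). □

The next result compares $F_p$ with $E_p$, and with the best that any convex region containing $(0,p+1)$ could achieve.

**Proposition 4.5.** (a) *If $p\ge4$ then $E_p\subset F_p$.*

(b) *As $p\to\infty$, $\operatorname{area}(F_p)/\operatorname{area}(E_p)\to K=2.045\ldots$.*

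(c) *If $H_p$ is convex and $(0,p+1)\subset H_p\subset\Omega_p$, then*
$$\limsup_{p\to\infty}\frac{\operatorname{area}(H_p)}{\operatorname{area}(E_p)}\le\frac{\pi}{2\log2}=2.266\ldots.$$

*Proof.* (a) Along a ray from $p+1$ into $\mathbb H$, $\sigma$ is constant and $\theta$ increases. So it suffices to bound $\theta+\sigma$ on the semicircle $z=1+e^{i\tau}$, $0<\tau<\pi$, where it equals
$$\frac\tau2+p\arctan\frac{\sin\tau}{p-\cos\tau}.$$
Differentiation shows that the maximum occurs at $\cos\tau=-(p-1)/(2p)$. Since this cosine is negative, the maximum is at most
$$\frac\tau2+\sin\tau\le\frac\pi3+\frac{\sqrt3}2<1.92<\alpha_8.$$
This proves (a) for $p\ge8$. For $p=4,5,6,7$ the maxima are $1.813$, $1.832$, $1.845$, $1.854$ to three decimal places, while $\alpha_4>1.825$ and $\alpha_5>1.864$.

(b) The area of $E_p$ is $\sqrt{p^2-1}+\pi-\arccos(1/p)=p+O(1)$. For $\pi/2\le\vartheta\le\overline\alpha_p$, the kite defined by $|\arg z|\le\vartheta$ and $p|\arg(p+1-z)|\le\vartheta$ has area
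$$\frac{(p+1)^2\sin\vartheta\,\sin(\vartheta/p)}{\sin(\vartheta+\vartheta/p)}=\vartheta p+O(1).\tag{4.1}$$
The set $F_p$ lies in the kite with $\vartheta=\alpha_p$. In this kite $|\operatorname{Im}z|=O(1)$, so $|\arg z|=O(p^{-1/2})$ wherever $\operatorname{Re}z\ge\sqrt p$. Hence $F_p$ contains an open isosceles triangle with apex $p+1$, height $p+1-\sqrt p$, and half-angle $(\alpha_p-O(p^{-1/2}))/p$. Since $\alpha_p\to K$, the area of $F_p$ is $(K+o(1))p$.

(c) If $z\in H_p$ is not real, then $\mathcal B$ contains the interior of the triangle with vertices $0$, $p+1$, $z$, as well as its mirror image. By Theorem 3.5(b), $z$ lies in the kite with $\vartheta=\gamma_p\le\overline\alpha_p$. Now use (4.1). □

For $p=2$ and $p=3$ the maximum computed in (a) slightly exceeds $\alpha_p$. This is why Theorem 4.4 is stated for the union of the two sets.

## 5. Practical consequences

Theorem 4.4 gives a rule for choosing $c$ that needs only a bound on the spectral radius $\rho(A)$ and a sector containing the spectrum.

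**Corollary 5.1.** *Let $p\ge2$, and let $A$ be nonsingular with $|\arg\lambda|\le\vartheta<\alpha_p$ for all its eigenvalues $\lambda$. If*
$$c^p\ge\frac{\rho(A)}{\alpha_p-\vartheta}$$
*then the iterates* (1.1) *converge quadratically to $A^{-1/p}$. In particular, this holds with $c^p=12\|A\|$ for every nonsingular $A$ with spectrum in the closed right half-plane.*

*Proof.* Put $s=\alpha_p-\vartheta<2.05$. Then
$$(p+1)\sin\frac sp\ge s\Big(1+\frac1p\Big)\Big(1-\frac{s^2}{6p^2}\Big)>s.$$
An eigenvalue $z$ of $c^{-p}A$ satisfies $|z|\le s$, so
$$|\arg(p+1-z)|\le\arcsin\frac{s}{p+1}<\frac sp.$$
Hence $z\in F_p$. For the last statement, use $\alpha_p-\pi/2\ge\alpha_2-\pi/2>1/12$. □

No rule of this kind exists for $\vartheta>\overline\alpha_p$. Indeed, for any $c$, Theorem 3.5(b) provides a matrix $\operatorname{diag}(1,\lambda)$ with $0<|\lambda|<1$ and $|\arg\lambda|\le\vartheta$ for which the iteration fails.

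For general $A$, the eigenvalue-free algorithm of [7, Sec. 3.2] takes two square roots before iterating, so that $c$ can be chosen from a norm. By Corollary 5.1, one is enough. The matrix $B=A^{1/2}$ has its spectrum in the right half-plane, so we may apply (1.1) to $B$ with
$$c^p=\frac{\|B\|}{\alpha_p-\pi/2}$$
and square the result. No square root is needed if the spectrum of $A$ is already known to lie in the closed right half-plane, as it does when $A+A^*$ is positive semidefinite. The coupled iterations [7, (3.2), (3.3)] generate $X_k$ and $X_k^{-1}$, respectively, so the same choices of $c$ apply to them.

A large $c$ moves the eigenvalues toward the origin, and it is natural to ask what this costs. The quantity $|\beta(z_k)|$ is comparable to the scalar residual $|1-x_k^p\lambda|$ once either is small, so we use it to measure progress.

**Proposition 5.2.** *Fix $p\ge2$ and $0<\vartheta<\gamma_p$. For $\lambda\neq0$ sufficiently small with $|\arg\lambda|\le\vartheta$, and for $0<\epsilon\le1/2$, the least $k$ for which $|\beta(z_k)|\le\epsilon$ is*
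$$\frac{\log(1/|\lambda|)}{\log\mu}+\log_2\log\frac1\epsilon+O(1),$$
*where the $O(1)$ term is bounded in terms of $p$ and $\vartheta$ only.*

*Proof.* Let $q=\log2/\log\mu$. The function $|\zeta|^{-q}\operatorname{Re}G^{-1}(\zeta)$ is positive and continuous on $\Sigma$, and it is unchanged when $\zeta$ is replaced by $\mu\zeta$. It is therefore bounded above and away from zero on every sector $|\arg\zeta|\le\vartheta'<\gamma_p$. By Lemma 3.2 and (3.1), $-\log|\beta(\lambda)|$ lies between two positive multiples of $|\lambda|^q$. Since $|\beta(z_k)|=|\beta(\lambda)|^{2^k}$, the result follows. □

Thus small eigenvalues in the new part of the region need, up to a bounded additive term, the same number of iterations as positive eigenvalues of the same modulus.

## 6. Conclusions

For $p\ge2$ and $X_0=c^{-1}I$, we have determined exactly when the inverse Newton iteration converges to $A^{-1/p}$, and at what rate. The region of convergence has infinitely many components. The main one contains the explicit set $F_p$, which reaches into the left half-plane for every $p$. As a result, a norm of $A$ is all that is needed to choose $c$ for any nonsingular matrix with spectrum in the closed right half-plane.

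The optimal corner half-angles are $\gamma_p$ and $\gamma_p/p$. We have located $\gamma_p$ to within 11 percent but have not found it in closed form. All our results concern exact arithmetic. The accuracy of the coupled iterations in floating point arithmetic, for eigenvalues in the enlarged region, remains to be studied.
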